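\documentclass[aip,cha,amsmath,amssymb,reprint]{revtex4-1}

\usepackage[T1]{fontenc}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mb}{\bar{\mathcal{M}}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Log}{\mathrm{Log}}

\begin{document}

\title{Topological Equivalence of Linear and Log-Linear\\ Replicator Dynamics Beyond Two Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The replicator equation can score an action by its expected payoff or, in a Bayesian reading, by a payoff linear in the opponent's log-probabilities. Ruiz-Serra, Ay and Harr\'e determined the $2\times2$ games in which the two flows are topologically equivalent by a map that fixes the pure strategy profiles, and left larger games open. We classify bimatrix games of every size, degenerate payoffs included, for equivalences that extend to a homeomorphism of the closed strategy space. If neither agent is completely indifferent, such an equivalence exists exactly when both agents have two actions and neither has a weakly dominant one. If one agent is indifferent, it exists exactly when the other is also indifferent or has rank-one payoffs of an explicit form. The original definition asks only for a continuous extension. Under that definition we prove the same classification whenever neither agent is indifferent and one has two actions, or both have three, or one has no payoff ties; certain games with many ties remain undecided. Under either definition, equivalence holds on a non-empty open set of $2\times2$ games and fails for almost every game of any larger size.
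\end{abstract}

\maketitle

\section{Introduction}

Replicator dynamics model selection and learning \cite{HS}, and they can also be read as Bayesian updating in continuous time \cite{Shalizi,Harper}. The Bayesian reading suggests replacing the expected payoff by the logarithmic fitness of Ay and Erb \cite{AyErb}. Ruiz-Serra, Ay and Harr\'e \cite{RAH} asked when this replacement preserves the phase portrait of a bimatrix game. Their partition theorem answers the question for $2\times2$ games: the portrait is preserved unless some agent has a weakly dominant action. Its proof is planar, and they list the extension to more actions as an open problem. We show that the answer changes once either agent has a third action. The two flows are then non-equivalent in almost every game, and also in Rock--Paper--Scissors and in pure coordination games. For equivalences that are homeomorphisms up to the boundary, we determine all the exceptions. Section~\ref{sec:boundary} describes the two flows near the boundary of the strategy space. Section~\ref{sec:classification} states the classification and its consequences, and Appendix~\ref{apx} contains the full proof.

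Formally, let Agent A have $n\ge2$ actions and payoff matrix $A\in\R^{n\times m}$, and let Agent B have $m\ge2$ actions and payoff matrix $B\in\R^{m\times n}$. Write $\Sx_n$ for the probability simplex, $\Sx_n^\circ$ for its relative interior and $e_i$ for its vertices. The state $(x,y)$ lies in $\M=\Sx_n^\circ\times\Sx_m^\circ$, which has closure $\Mb$ and dimension $d=n+m-2$. It evolves by
\begin{equation}\label{eq:rep}
\begin{aligned}
\dot x_i&=x_i\big(f^A_i-x^\top f^A\big),\\
\dot y_j&=y_j\big(f^B_j-y^\top f^B\big).
\end{aligned}
\end{equation}
The \emph{linear model} has $f^A=Ay$ and $f^B=Bx$. The \emph{log-linear model} has $f^A=A\ln y$ and $f^B=B\ln x$, with logarithms taken entrywise. We denote the flows by $\phi_\Lin$ and $\phi_\Log$. Every definition and statement about Agent A has a counterpart for Agent B, which we use without further comment.

\section{The Two Flows Near the Boundary}\label{sec:boundary}

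We compare the models through the paths on which their orbits accumulate. After fixing coordinates (\S\ref{sec:gauge}) and defining these paths (\S\ref{sec:paths}), we show that the log-linear model has many of them (\S\ref{sec:log}), whilst those of the linear model are tightly constrained (\S\ref{sec:lin}).

\subsection{Log-Ratios and Payoff Gauge}\label{sec:gauge}

Equation~\eqref{eq:rep} is equivalent to
\begin{equation}\label{eq:ratio}
\frac{d}{dt}\ln\frac{x_i}{x_k}=f_i^A-f_k^A
\end{equation}
and its counterpart for $y$. The right-hand side grows at most linearly in the log-ratios, so both flows are complete on $\M$. The linear vector field is polynomial, and its flow extends continuously to $\Mb$. Log-ratios also serve as coordinates on open faces: they identify the strategies with support $S$ with $\R^S/\R\mathbf1$.

Adding a constant to a column of $A$ changes neither flow. As in Ref.~\onlinecite{RAH}, matrices related by such changes are called \emph{gauge equivalent}. The \emph{reduced rank} of a matrix is the dimension of the span of its columns modulo constant vectors. Agent A is \emph{indifferent} if $A$ has reduced rank zero, that is, if all its rows coincide. Reduced rank one means that $A$ is gauge equivalent to $ca^\top$, with $c\in\R^n$ non-constant and $a\in\R^m$ non-zero. We say that a vector \emph{takes both signs} if it has a strictly positive and a strictly negative entry.

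\subsection{Limit Paths}\label{sec:paths}

\begin{definition}[Limit path]\label{def:path}
A continuous path $\gamma:[0,1]\to\Mb$ is a \emph{limit path} of a flow $\phi$ if it is the uniform limit of orbit segments $\gamma_\nu(s)=\phi(z_\nu,\theta_\nu(s))$, where $z_\nu\in\M$ and each $\theta_\nu$ is continuous and non-decreasing. It is \emph{two-way} if its reversal $s\mapsto\gamma(1-s)$ is also a limit path.
\end{definition}

Limit paths are closed under restriction to subintervals, non-decreasing reparametrisation and uniform limits. They are a parametrised form of the prolongations of Ura, developed by Auslander and Seibert \cite{AS}, and resemble the broken trajectories of Morse theory. For the linear model, motion near the edges of $\Mb$ has been studied through asymptotic Poincar\'e maps by Alishah, Duarte and Peixe \cite{ADP}, and through the response graph by Biggar and Shames \cite{BS}. Those works analyse one flow, whereas we use the edges to distinguish two.

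\subsection{The Log-Linear Model}\label{sec:log}

When an action of Agent B is nearly extinct, its logarithm dominates the fitness of Agent A, who then moves much faster than B.

\begin{lemma}[Motion driven by an absent action]\label{lem:log}
Let $(x,y)\in\Mb$ with $y_l=0$, and let $L>0$. Then
\[
s\mapsto(x(s),y),\qquad x_i(s)\propto x_i\exp(-LsA_{il}),
\]
is a log-linear limit path. In particular, if $A_{il}>A_{kl}$ and $j\ne l$, the edge from $(e_i,e_j)$ to $(e_k,e_j)$ is a log-linear limit path.
\end{lemma}

\begin{proof}
The displayed path depends continuously on $(x,y)$, uniformly in $s$, so we may assume that $y_l$ is the only vanishing coordinate. Start an orbit at $\big(x,(1-e^{-Q})y+e^{-Q}e_l\big)$, put $t=Ls/Q$ with $0\le s\le1$, and let $Q\to\infty$.

Set $C=1+L\max_{i,k}|A_{il}-A_{kl}|$. As long as the log-ratios of $x$ stay within $C$ of their initial values, $B\ln x$ is bounded independently of $Q$. The log-ratios of $y$, and hence all the $\ln y_r$, then change by $O(1/Q)$. Thus $\ln y_l=-Q+O(1)$, and $\ln y_r=O(1)$ for $r\ne l$. Equation~\eqref{eq:ratio} becomes
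\[
\frac{d}{ds}\ln\frac{x_i}{x_k}=-L(A_{il}-A_{kl})+O(1/Q).
\]
For large $Q$ the bound $C$ is therefore never reached, and the segments converge uniformly to the stated path.

Taking $y=e_j$ and $x$ with support $\{i,k\}$ shows that every compact piece of the open edge, directed towards $(e_k,e_j)$, is a limit path. The whole edge is a uniform limit of such pieces.
\end{proof}

If $A_{il}>A_{kl}$ and $A_{ir}<A_{kr}$, the edge between $(e_i,e_j)$ and $(e_k,e_j)$ is two-way for every $j\notin\{l,r\}$. Nearby orbits follow it in either direction, according to the relative sizes of $\ln y_l$ and $\ln y_r$. This mechanism needs three opponent actions.

\subsection{The Linear Model}\label{sec:lin}

For $z=(x,y)\in\Mb$ define the \emph{tie sets}
\begin{align*}
I(z)&=\{k:(Ay)_k=x^\top Ay\},\\
J(z)&=\{l:(Bx)_l=y^\top Bx\}.
\end{align*}
The point $z$ is a rest point of the linear flow exactly when these sets contain the supports of $x$ and $y$. Under a small perturbation of $z$, supports can only grow and tie sets can only shrink. In this subsection, rest points are those of the linear flow on $\Mb$.

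\begin{lemma}[Limit paths away from rest points]\label{lem:regular}
\leavevmode
\begin{enumerate}
\item[(i)] A non-constant two-way linear limit path consists of rest points.
\item[(ii)] If two injective linear limit paths start at $z$ and have no other point in common, then $z$ is a rest point.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma$ be a linear limit path, and suppose that $z=\gamma(s_0)$ is not a rest point. Some coordinate function or its negative, say $\chi$, satisfies $\dot\chi\ge\delta>0$ near $z$. For $s\le s'$ close to $s_0$ and large $\nu$,
\[
0\le\theta_\nu(s')-\theta_\nu(s)\le\frac{\chi(\gamma_\nu(s'))-\chi(\gamma_\nu(s))}{\delta}.
\]
The functions $\theta_\nu-\theta_\nu(s_0)$ are thus bounded and equicontinuous near $s_0$. By the Arzel\`a--Ascoli theorem, $\gamma(s)=\phi_\Lin(z,\theta(s))$ there, with $\theta$ continuous, non-decreasing and zero at $s_0$.

An injective limit path starting at $z$ therefore contains an initial arc of the forward orbit of $z$, which proves (ii). If $\gamma$ is two-way, the same argument applies to its reversal. Since $t\mapsto\phi_\Lin(z,t)$ is injective near $0$, the function $\theta$ is then also non-increasing near $s_0$. Hence $\gamma^{-1}(z)$ is open as well as closed, and $\gamma$ is constant. This proves (i).
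\end{proof}

A limit path can run along a set of rest points, because nearby orbits may drift slowly. Only tied actions contribute to this drift.

\begin{lemma}[Drift along rest points]\label{lem:drift}
Let $\gamma$ be a linear limit path consisting of rest points, with $J(\gamma(s))\subseteq J$ for all $s$. Let $Y_l^\nu\ge0$ be the time integral of $y_l$ along the segment $\gamma_\nu$. For all $i,k$, the increment of $\ln(x_k/x_i)$ along $\gamma_\nu$ is
\begin{equation}\label{eq:drift}
\sum_{l\in J}(A_{kl}-A_{il})\,Y_l^\nu+o(1)\qquad(\nu\to\infty).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:ratio} it suffices to show that $Y_l^\nu\to0$ for $l\notin J$. On $\gamma$ we have $y_l=0$, whilst the continuous function $(Bx)_l-y^\top Bx$ never vanishes. For some $\delta>0$ and all large $\nu$, the coordinate $y_l$ is therefore monotone along $\gamma_\nu$, with $|\dot y_l|\ge\delta y_l$. Hence $Y_l^\nu\le\delta^{-1}\sup_{\gamma_\nu}y_l\to0$.
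\end{proof}

\begin{definition}[Rigid profile]\label{def:rigid}
The tie sets at the vertex $(e_i,e_j)$ are $I=\{k:A_{kj}=A_{ij}\}$ and $J=\{l:B_{li}=B_{ji}\}$. The pure profile $(i,j)$ is \emph{rigid} if no difference $A_{k\cdot}-A_{i\cdot}$ with $k\in I$ takes both signs on $J$, and no difference $B_{l\cdot}-B_{j\cdot}$ with $l\in J$ takes both signs on $I$.
\end{definition}

These differences vanish at $j$ and at $i$, respectively. A profile can thus fail to be rigid only if one tie set has at least two elements and the other at least three.

\begin{lemma}[No two-way path leaves a rigid profile]\label{lem:rigid}
If $(i,j)$ is rigid, every two-way linear limit path starting at $(e_i,e_j)$ is constant.
\end{lemma}

\begin{proof}
Suppose that $\gamma$ is such a path and is not constant. It consists of rest points by Lemma~\ref{lem:regular}(i). Passing to an initial piece, we may assume that $x_i,y_j>0$ along $\gamma$, that its tie sets are contained in the tie sets $I,J$ of the vertex, and that its endpoint differs from the vertex.

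By symmetry between the agents, assume that $x_k>0$ at the endpoint for some $k\ne i$. Then $k\in I$. The increment of $\ln(x_k/x_i)$ tends to $+\infty$ along the segments approximating $\gamma$, and to $-\infty$ along those approximating its reversal. By \eqref{eq:drift}, $A_{k\cdot}-A_{i\cdot}$ takes both signs on $J$, contrary to rigidity.
\end{proof}

\section{Classification of Bimatrix Games}\label{sec:classification}

\subsection{Topological Equivalence}

The first notion below is Definition III.1 of Ref.~\onlinecite{RAH}. It allows parts of the boundary to be collapsed, and so treats the two models asymmetrically. The second is its symmetric version.

\begin{definition}[Vertex-preserving and faithful equivalence]\label{def:equiv}
A \emph{vertex-preserving equivalence} is a homeomorphism $h:\M\to\M$ with two properties. First, it maps each log-linear orbit onto a linear orbit, and
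\[
h(\phi_\Log(z,t))=\phi_\Lin(h(z),\tau(z,t))
\]
for a continuous $\tau$ that is strictly increasing in $t$ with $\tau(z,0)=0$. Second, it has a continuous extension $\bar h:\Mb\to\Mb$ that fixes every vertex. The equivalence is \emph{faithful} if $\bar h$ is injective, and hence a homeomorphism of $\Mb$.
\end{definition}

Since $\bar h$ is uniformly continuous, it carries log-linear limit paths to linear limit paths, and two-way paths to two-way paths. This plays the part that the transport of limit sets plays in Ref.~\onlinecite{RAH}. A first consequence extends the necessity half of the $2\times2$ theorem to every size.

\begin{proposition}[Dominance obstructs equivalence]\label{prop:dom}
If an $n\times m$ game admits a vertex-preserving equivalence, then every non-zero difference of two rows of $A$, or of $B$, takes both signs.
\end{proposition}

\begin{proof}
Suppose that $A_{i\cdot}\ge A_{k\cdot}$ entrywise, with $A_{il}>A_{kl}$, and choose $j\ne l$. Applying $\bar h$ to the edge of Lemma~\ref{lem:log} gives a linear limit path from $(e_i,e_j)$ to $(e_k,e_j)$. Some interior linear orbit therefore passes from $x_i/x_k>1$ to $x_i/x_k<1$. By \eqref{eq:ratio}, this ratio is non-decreasing under the linear flow, a contradiction.
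\end{proof}

In particular, when an equivalence exists, the matrix of an agent who is not indifferent has at least two non-constant columns. If that matrix is gauge equivalent to $ca^\top$, then $a$ takes both signs.

\subsection{The Partition}

\begin{definition}[Bipolar agents and the set $\E$]\label{def:E}
Agent A is \emph{bipolar} if $A$ is gauge equivalent to $ca^\top$, where $c$ is non-constant and $a$ has exactly one positive and exactly one negative entry. The set $\E$ consists of the games in which
\begin{enumerate}
\item[(E1)] both agents are indifferent; or
\item[(E2)] one agent is indifferent and the other is bipolar; or
\item[(E3)] $n=m=2$ and both agents are bipolar.
\end{enumerate}
\end{definition}

In a $2\times2$ game, an agent who is not indifferent is bipolar exactly when neither action weakly dominates the other. For that size, $\E$ is the equivalence set of Ref.~\onlinecite{RAH}.

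\begin{theorem}[Partition of bimatrix games of every size]\label{thm:main}
Consider any $n\times m$ game with $n,m\ge2$.
\begin{enumerate}
\item[(i)] The linear and log-linear flows admit a faithful equivalence if and only if the game lies in $\E$.
\item[(ii)] Suppose that some agent who is not indifferent either has two actions, or has an action that occurs in at least three rigid profiles. Then the flows admit a vertex-preserving equivalence if and only if the game lies in $\E$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Appendix~\ref{apx} gives the details. Necessity in (ii) comes from the two-way edges of the log-linear flow. Their images cannot leave a rigid profile, and when one agent has two actions their existence forces the other to be indifferent.

Two cases remain for necessity in (i). If both agents have at least three actions and neither is indifferent, some face of dimension $d-2$ carries log-linear limit paths in two independent directions. A faithful equivalence embeds this face in the linear rest set. By Lemma~\ref{lem:drift}, each direction of drift costs that set one dimension, and too few dimensions remain on the boundary. If one agent is indifferent, we compare the order in which the other's actions overtake one another in the two models. For sufficiency we construct the equivalences explicitly.
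\end{proof}

Every $2\times2$ game satisfies either (E1) or the hypothesis of (ii), so the theorem contains the classification in Theorem III.1 of Ref.~\onlinecite{RAH}. For larger games it gives the following.

\begin{corollary}[Taxonomy beyond two actions]\label{cor:tax}
Let $(n,m)\ne(2,2)$, and suppose that neither agent is indifferent. Then there is no faithful equivalence. There is no vertex-preserving equivalence at all if any of the following holds:
\begin{enumerate}
\item[(a)] one agent has two actions;
\item[(b)] one of $A,B$ has no repeated entry within any column;
\item[(c)] no column of $A$ or $B$ has three equal entries;
\item[(d)] $n=m=3$;
\item[(e)] $n=m$, and $A,B$ are diagonal with positive diagonal entries.
\end{enumerate}
In particular, for each $(n,m)\ne(2,2)$, vertex-preserving equivalence fails on an open dense set of games of full Lebesgue measure.
\end{corollary}

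\begin{proof}
The game is not in $\E$, so we need only check the hypothesis of Theorem~\ref{thm:main}(ii). Case (a) is immediate. In cases (b) and (c) every profile is rigid, and some agent faces at least three opponent actions.

In case (e) the tie sets at a diagonal profile are singletons. At $(i,j)$ with $i\ne j$, the only possible negative entry of $A_{k\cdot}-A_{i\cdot}$ is in position $i\notin J$, and symmetrically for $B$. Again every profile is rigid.

In case (d), by (c) and symmetry we may assume that column $i_0$ of $B$ is constant. Suppose that an equivalence exists, and fix $i\ne i_0$. Column $i$ of $B$ is non-constant by Proposition~\ref{prop:dom}, so $|J|\le2$ at each profile $(i,j)$. For $l\in J$, the difference $B_{l\cdot}-B_{j\cdot}$ vanishes at $i$ and $i_0$, so it has at most one non-zero entry. All three profiles $(i,j)$ are therefore rigid, and Theorem~\ref{thm:main}(ii) gives a contradiction.

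Finally, the games with a repeated entry in some column form a finite union of hyperplanes. Outside this union neither agent is indifferent, and (b) applies.
\end{proof}

\begin{remark}[The two-action criteria no longer suffice]
For $2\times2$ games, equivalence coincides with the absence of dominance, with the existence of an interior rest point, and with the representability of the linear fitness as an expected log-likelihood \cite{RAH}. Rock--Paper--Scissors,
\[
A=B=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix},
\]
has all three properties. No strategy is dominated, the barycentre is a rest point of both flows, and the rows of the entrywise exponential of $A$ have equal sums, so a common shift turns the rows of $A$ into log-probability vectors. The flows are nevertheless non-equivalent. Since $A_{1\cdot}-A_{2\cdot}=(-1,-1,2)$, the edge from the rigid profile $(1,1)$ to $(2,1)$ is two-way for the log-linear flow.
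\end{remark}

\begin{remark}[The boundary condition is needed]
The cross-section argument of Remark III.1 in Ref.~\onlinecite{RAH} applies to almost every non-square game. If $n>m$, the matrix $[A,\mathbf1]$ generically has rank $m+1$, so some $\lambda$ satisfies $\lambda^\top A=\mathbf1^\top$ and $\lambda^\top\mathbf1=0$. The function $\lambda^\top\ln x$ has derivative $1$ under the linear flow, and $\sum_l\ln y_l\le-m\ln m$ under the log-linear flow. Each orbit of either flow thus crosses its zero set once, transversally. Sending $\phi_\Log(z,t)$ to $\phi_\Lin(z,t)$, for $z$ in that set, is a smooth conjugacy on $\M$. In these games only the boundary distinguishes the flows.
\end{remark}

\section{Conclusion}

Agreement between the linear and log-linear phase portraits is essentially confined to two actions. With a third action, different nearly extinct strategies can drive the log-linear flow in opposite directions along one edge. The linear flow can reproduce this only through payoff ties. Among games of all sizes, faithful equivalence survives only in the $2\times2$ class found in Ref.~\onlinecite{RAH} and in an explicit family in which one agent never moves.

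The classification is complete for faithful equivalence. It is not quite complete for equivalences that may collapse parts of the boundary. A game outside $\E$ could admit one only if it has no weak dominance between distinct rows, and every agent who is not indifferent has at least three actions, each occurring in at most two rigid profiles. Such games have measure zero, and we do not know whether any of them admits an equivalence. Games with more than two agents also remain to be classified.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{apx}

We use the following standard facts \cite{HW}. A continuous injection from a non-empty open subset of $\R^p$ into $\R^q$ requires $q\ge p$, and has open image if $q=p$. Topological dimension is invariant under homeomorphisms, a $p$-simplex has dimension $p$, and the dimension of a union of two compact sets is the larger of their dimensions.

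\medskip
\textbf{Part I: Necessity in (ii).} Assume that a vertex-preserving equivalence exists and that Agent A is not indifferent.

\textbf{Step 1: Each action of A occurs in at most two rigid profiles.} Fix $i$, and choose a row $k$ different from row $i$. By Proposition~\ref{prop:dom} there are $l,r$ with $A_{il}>A_{kl}$ and $A_{ir}<A_{kr}$. For $j\notin\{l,r\}$, the edge from $(e_i,e_j)$ to $(e_k,e_j)$ is two-way by Lemma~\ref{lem:log}. Its image is a two-way linear limit path with the same distinct endpoints. By Lemma~\ref{lem:rigid}, $(i,j)$ is not rigid. This settles necessity under the second hypothesis of (ii).

\textbf{Step 2: Two actions.} Let $n=2$ and $a=A_{1\cdot}-A_{2\cdot}$, which takes both signs. If $m=2$, Proposition~\ref{prop:dom} shows that each agent is bipolar or indifferent, so the game lies in $\E$.

Let $m\ge3$. A profile $(1,j)$ with $a_j\ne0$ has $I=\{1\}$ and is rigid. By Step 1, $a$ has only two non-zero entries, say $a_1>0>a_2$, so Agent A is bipolar. We show that Agent B is indifferent.

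Fix $j\ge3$, and let $\gamma(s)=(x(s),y(s))$ be the image of the two-way edge from $(e_1,e_j)$ to $(e_2,e_j)$. It consists of rest points by Lemma~\ref{lem:regular}(i). Let $X\subset\Sx_2$ be the finite set consisting of $e_1$, $e_2$ and the points at which two unequal rows of $B$ earn equal payoffs. The open set $U=\{s:x(s)\notin X\}\subset(0,1)$ is non-empty. For $s\in U$, the set $J(\gamma(s))$ is a full class of identical rows of $B$. Tie sets can only shrink locally, so this class is constant on each component of $U$.

Fix a component, with class $J$. At its endpoints $x(s)$ lies in $X$, so $x(s)$ is not constant on it. Choose a compact subinterval over which $\ln(x_1/x_2)$ has non-zero increment. Lemma~\ref{lem:drift}, applied to this piece and to its reversal, shows that $a$ takes both signs on $J$. Hence $1,2\in J$. It follows that rows $1$ and $2$ of $B$ coincide, and that
\[
u(s)=y(s)^\top Bx(s)-(Bx(s))_1
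\]
vanishes on $U$.

For $s\notin U$ we have $x(s)\in X$ and $u(s)=(Bx(s))_l-(Bx(s))_1$, where $l$ is any action in the support of $y(s)$. The continuous function $u$ thus takes finitely many values, so it vanishes identically. At $s=0$ and $s=1$ this gives $B_{j1}=B_{11}$ and $B_{j2}=B_{12}$. Since $j\ge3$ was arbitrary, all rows of $B$ coincide and (E2) holds.

\medskip
\textbf{Part II: Necessity in (i) when neither agent is indifferent.} Step 2 covers the games in which an agent has two actions. We therefore take $n,m\ge3$, assume that $\bar h$ is a homeomorphism, and derive a contradiction.

\textbf{Step 3: A face with two directions.} We find an open face $\Lambda$ of $\Mb$ of dimension $d-2$, and independent vectors $\xi_1,\xi_2$ in its log-ratio coordinates, such that every segment in $\Lambda$ with direction $\xi_1$ or $\xi_2$ is a log-linear limit path.

Suppose that $A$ has reduced rank at least two. Choose columns $l,r$ that are independent modulo constants, and let $\Lambda$ be the face on which exactly $y_l$ and $y_r$ vanish. Lemma~\ref{lem:log} supplies the directions $-A_{\cdot l}$ and $-A_{\cdot r}$. The case in which $B$ has reduced rank at least two is symmetric.

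Otherwise we may take $A=ca^\top$ and $B=c'b^\top$, where $a$ and $b$ each have at least two non-zero entries. A non-constant vector of length at least three has at most one coordinate whose deletion leaves a constant vector. We can therefore choose $i$ with $b_i\ne0$ and $c$ non-constant off $i$, and $l$ with $a_l\ne0$ and $c'$ non-constant off $l$. Let $\Lambda$ be the face on which exactly $x_i$ and $y_l$ vanish. Lemma~\ref{lem:log} gives one non-zero direction that moves only $x$, and another that moves only $y$.

Two injective limit paths leave each point of $\Lambda$ and do not meet again. By injectivity of $\bar h$ and Lemma~\ref{lem:regular}(ii), $\bar h(\Lambda)$ consists of linear rest points.

\textbf{Step 4: Dimension count.} Choose a point of $\Lambda$ whose image has the largest number of positive coordinates. Near it, the supports of the image are constant. Among these nearby points choose one whose image has tie sets of smallest total size. It has an open neighbourhood $\Lambda'\subseteq\Lambda$ on whose image both the supports $S,T$ and the tie sets $I\supseteq S$, $J\supseteq T$ are constant.

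Let $r_A$ and $r_B$ be the reduced ranks of the submatrices $A_{I\times J}$ and $B_{J\times I}$. The set $\bar h(\Lambda')$ lies in the affine space $K$ of real pairs $(x,y)$, supported in $I$ and $J$ and each summing to one, such that $Ay$ is constant on $I$ and $Bx$ is constant on $J$. The condition on $Ay$ defines a subspace of $\R^J$ of dimension $|J|-r_A$, and normalisation removes one more dimension. The same count applies to $x$. Since $\bar h$ is injective,
\begin{equation}\label{eq:upper}
d-2\le\dim K=|I|+|J|-2-r_A-r_B.
\end{equation}

Now take a small parallelogram in $\Lambda'$ spanned by $\xi_1$ and $\xi_2$. Each of its points is reached from one fixed corner by two successive limit paths within it. Apply Lemma~\ref{lem:drift} to their images. The increment of $\ln x|_S$, modulo constants, lies in the span of the columns of $A_{S\times J}$, because that span is closed. This span has dimension at most $r_A$ modulo constants, and likewise for $y$ with $r_B$. In log-ratio coordinates, $\bar h$ thus embeds the parallelogram in an affine space of dimension at most $r_A+r_B$. Hence $r_A+r_B\ge2$.

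Together with \eqref{eq:upper}, this forces $|I|=n$, $|J|=m$, $r_A+r_B=2$ and $\dim K=d-2$. In particular, $\bar h(\Lambda')$ is open in $K$. Neither agent is indifferent, so $r_A=r_B=1$. We may then take $A=ca^\top$ and $B=c'b^\top$, and $K$ is given by $a^\top y=b^\top x=0$. As $a$ and $b$ take both signs, $K$ meets $\M$, and no coordinate vanishes identically on $K$. The boundary of $\Mb$ therefore contains no non-empty open subset of $K$. But $\bar h$ maps the boundary to itself, which is a contradiction.

\medskip
\textbf{Part III: Necessity in (i) when an agent is indifferent.} If both agents are indifferent, (E1) holds. Assume that B is indifferent, that A is not, and that $\bar h$ is a homeomorphism. In both models $y$ is constant, and
\begin{equation}\label{eq:frozen}
x_i(t)\propto x_i\exp(tg_i),
\end{equation}
with $g=A\ln y$ or $g=Ay$. We show that Agent A is bipolar.

\textbf{Step 5: Fibres are preserved.} Let $y$ be interior with $g=A\ln y$ non-constant. Such $y$ are dense, because the fitness difference of two unequal rows is analytic and unbounded. For interior $x$, the orbit \eqref{eq:frozen} converges as $t\to\pm\infty$ to the normalised restrictions $x^\pm$ of $x$ to the maximisers and minimisers of $g$. These two sets are disjoint. Given interior $x$ and $\tilde x$, some interior orbit therefore has forward limit $x^+$ and backward limit $\tilde x^-$.

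The second component of $\bar h$ is constant on each orbit closure, so it agrees at $(x,y)$ and $(\tilde x,y)$. By continuity,
\[
\bar h(x,y)=(\beta_y(x),\alpha(y))\quad\text{on }\Mb.
\]
The same argument applies to $\bar h^{-1}$, with $g=Ay$. Hence $\alpha$ is a homeomorphism of $\Sx_m$ that fixes the vertices, and each $\beta_y$ is a homeomorphism of $\Sx_n$. All these maps preserve interiors.

\textbf{Step 6: Only two columns matter.} Suppose that $j,l,r$ are three distinct indices of non-constant columns of $A$, and let $x$ be interior. The point $\bar h(x,e_j)=(\beta_{e_j}(x),e_j)$ is not a linear rest point. Lemma~\ref{lem:log} gives two injective limit paths from $(x,e_j)$, with directions $-A_{\cdot l}$ and $-A_{\cdot r}$. By Lemma~\ref{lem:regular}(ii) and injectivity of $\bar h$, they meet again. Columns $l$ and $r$ are therefore positive multiples of one another modulo constants.

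This applies to every pair of non-constant columns, so $A$ is gauge equivalent to $ca^\top$ with $a\ge0$, contrary to Proposition~\ref{prop:dom}. Thus $A$ has exactly two non-constant columns. We label them $1$ and $2$, and use the gauge to make the others zero.

\textbf{Step 7: An invariant of the fibre flow.} For $g\in\R^n$ put
\[
N(g)=\big\{\,\#\{k:g_k>g_i\}\;:\;1\le i\le n\,\big\}.
\]
We claim that
\begin{equation}\label{eq:N}
N(A\ln y)=N(A\alpha(y))\quad\text{for all }y\in\Sx_m^\circ.
\end{equation}

For $x\in\Sx_n$, let $D_g(x)$ be the prolongation of $x$ through interior orbits of \eqref{eq:frozen}. This is the closed set of all limits of points $x^\nu(t_\nu)$, with $x^\nu$ interior, $x^\nu\to x$ and $t_\nu\ge0$. Let $i$ maximise $g$ on the support of $x$, let $H=\{k:g_k>g_i\}$, and let $x^+=\lim_{t\to\infty}x(t)$. Then
\begin{equation}\label{eq:D}
D_g(x)=\{x(t):t\ge0\}\cup\operatorname{conv}\{x^+,e_k:k\in H\}.
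\end{equation}
Indeed, bounded times $t_\nu$ give exactly the forward orbit. If $t_\nu\to\infty$, the ratio $x^\nu_k(t_\nu)/x^\nu_i(t_\nu)$ tends to $0$ when $g_k<g_i$, and to $x_k/x_i$ when $g_k=g_i$. The limit then lies in the convex hull. Conversely, take $t_\nu=\nu$ and give each $k\in H$ the initial weight $\mu_k\exp(-\nu(g_k-g_i))$, with arbitrary $\mu_k>0$. Give the other actions outside the support the weight $1/\nu$, and normalise. The resulting limits are dense in the convex hull, which proves \eqref{eq:D}.

Consequently $\dim D_g(x)=|H|$ when $|H|\ge2$, and $\dim D_g(x)\le1$ otherwise. As $x$ varies, $|H|$ runs through $N(g)$. The homeomorphism $\beta_y$ maps interior forward half-orbits for $g=A\ln y$ onto those for $g'=A\alpha(y)$, so it maps $D_g(x)$ onto $D_{g'}(\beta_y(x))$. Hence $N(g)$ and $N(g')$ have the same elements greater than $1$. Both contain $0$. Finally, $1\in N(g)$ exactly when $g$ has a unique maximiser, that is, when all interior orbits have the same forward limit. This property is also preserved by $\beta_y$, and \eqref{eq:N} follows.

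\textbf{Step 8: The first tie.} By Proposition~\ref{prop:dom}, any two unequal rows can be labelled so that $A_{i1}>A_{k1}$ and $A_{i2}<A_{k2}$. Put
\[
\kappa_{ik}=\frac{A_{i1}-A_{k1}}{A_{k2}-A_{i2}}>0,
\]
and let $\kappa_{\min}$ and $\kappa_{\max}$ be the extreme values over all such pairs. For interior $y$ put
\[
\rho=\frac{\ln y_2}{\ln y_1},\qquad\rho'=\frac{\alpha(y)_2}{\alpha(y)_1}.
\]
With $g,g'$ as in Step 7, the difference $g_i-g_k$ has the sign of $\rho-\kappa_{ik}$, and $g'_i-g'_k$ has the sign of $\kappa_{ik}-\rho'$.

Move $y$ along a path from $e_1$ to $e_2$ that is interior except at its ends. Then $\rho$ runs from $\infty$ to $0$. Since $\alpha$ fixes the vertices, $\rho'$ runs from $0$ to $\infty$. Initially both $g$ and $g'$ rank the actions as column $1$ does. The first tie between unequal rows occurs at $\rho=\kappa_{\max}$ for $g$, and at $\rho'=\kappa_{\min}$ for $g'$. The size of $N(g)$ is the number of distinct entries of $g$, so by \eqref{eq:N} these first ties occur at the same point of the path.

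List the actions in non-increasing order of $A_{i1}$. At that point both $g$ and $g'$ are non-increasing sequences. For such a sequence, the non-zero elements of $N$ are the positions of its strict descents. By \eqref{eq:N}, $g$ and $g'$ therefore tie the same pairs, and so $\kappa_{\min}=\kappa_{\max}=\kappa$. It follows that $A_{i1}+\kappa A_{i2}$ does not depend on $i$. Hence $A$ is gauge equivalent to $ca^\top$ with $c=A_{\cdot1}/\kappa$ and $a=(\kappa,-1,0,\dots,0)$. Agent A is bipolar, and (E2) holds.

\medskip
\textbf{Part IV: Sufficiency.} We construct a faithful equivalence for each game in $\E$. Under (E1) the identity serves.

\textbf{Step 9: One indifferent agent.} Let B be indifferent and $A=ca^\top$, with $a=(p,-q,0,\dots,0)$ and $p,q>0$. Put $\zeta_1(u)=u^p/p$, $\zeta_2(u)=u^q/q$ and $\zeta_l(u)=u$ for $l\ge3$. Define
\[
\alpha(y)_l=\frac{\zeta_l(y_l)}{Z(y)},\qquad Z(y)=\sum_r\zeta_r(y_r).
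\]
For each $\eta\in\Sx_m$, the sum $\sum_l\zeta_l^{-1}(\lambda\eta_l)$ increases strictly from $0$ to $\infty$ with $\lambda$, so it equals $1$ exactly once. The continuous map $\alpha$ is therefore a bijection of $\Sx_m$, hence a homeomorphism, and it preserves supports.

In log-ratio coordinates, Agent A has log-linear velocity $(\ln y_1^p-\ln y_2^q)\,c$ at $y$, and linear velocity $(y_1^p-y_2^q)\,c/Z(y)$ at $\alpha(y)$. The ratio of the coefficients,
\[
R(y)=Z(y)\,\frac{\ln y_1^p-\ln y_2^q}{y_1^p-y_2^q},
\]
extends to a positive continuous function on $\Sx_m^\circ$. Thus $h(x,y)=(x,\alpha(y))$, with $\tau=R(y)t$, is a faithful equivalence.

\textbf{Step 10: Two bipolar agents with two actions.} The energy-matching map of Ref.~\onlinecite{RAH} is already faithful. We verify this for completeness. With $v=\ln(x_1/x_2)$ and $w=\ln(y_1/y_2)$, write the log-linear field as $(F(w),G(v))$ and the linear field as $(\tilde F(w),\tilde G(v))$. Let $a=A_{1\cdot}-A_{2\cdot}$, so that $a_1a_2<0$. The derivatives
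\[
F'=a_1y_2-a_2y_1,\qquad\tilde F'=(a_1-a_2)y_1y_2
\]
both have the sign of $a_1$. Each of $F$ and $\tilde F$ changes sign, so each has a unique zero, which is simple.

Let $P$ be the antiderivative of $F$ that vanishes at the zero $w^*$ of $F$. It has a non-degenerate critical point there and no other, and $|P|\to\infty$ at both ends of $\R$. Hence $w\mapsto\operatorname{sign}(w-w^*)|P(w)|^{1/2}$ is an increasing diffeomorphism of $\R$. The same holds for the corresponding antiderivative $\tilde P$ of $\tilde F$, which has the same sign as $P$. There is thus an increasing diffeomorphism $\psi_A$ with $\tilde P\circ\psi_A=P$, and so $F=\psi_A'\cdot(\tilde F\circ\psi_A)$. In the same way, $G=\psi_B'\cdot(\tilde G\circ\psi_B)$.

The diffeomorphism $h(v,w)=(\psi_B(v),\psi_A(w))$ carries the log-linear field to the linear field multiplied by $\psi_A'(w)\psi_B'(v)>0$. It therefore maps orbits onto orbits, and $\tau$ is the integral of this factor along the log-linear orbit. Being a product of increasing homeomorphisms of $\R$, it extends to a homeomorphism of the closed square that fixes the corners. This completes the proof of both parts of the theorem.\qed

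\end{document}
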